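# Separating Unobserved Heterogeneity from Additive Errors with Two Menus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a discrete choice model in which utility contains a special regressor with large support, an unknown monotone function of a scalar taste variable, and an additive error of unknown joint distribution. Briesch, Chintagunta and Matzkin (2010) separate the two unobservables by means of a menu at which the taste variable has no effect. We give conditions under which two menus at which it does have an effect can be used instead. As the taste varies, the vector of utilities traces a curve at each menu. We assume that the two true curves are analytic and do not repeat under translation, and that certain characteristic functions are nonzero on dense sets. Under a further nondegeneracy condition, which requires at least four alternatives, a model whose taste density has full support is identified unless the tangent directions of the two curves lie on a common plane quartic. An example shows that this exception cannot be deleted. With three or more alternatives, and without the nondegeneracy and quartic conditions, the model is identified for a Baire-generic taste density. In both cases, if the menus are finite in number and the errors have unique medians, least squares is strongly consistent without a compact parameter space.

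**JEL Classification Code:** C14; C25; C35.

**Keywords:** Discrete Choice; Heterogeneity; Nonparametric Identification; Deconvolution; Translation Surfaces

## 1. INTRODUCTION

Most descendants of McFadden's (1974) choice model contain two kinds of unobservables. One is an additive error. The other is a taste variable, which changes how a consumer values observed attributes. The choice probabilities at a given menu reflect only their combined effect. The distribution of the gains from changing an attribute, however, depends on how that effect is divided between them. Several lines of research bear on this division.

One line takes the distribution of the error as known, as in Fox, Kim, Ryan and Bajari (2012). A second treats the error as one more random coefficient. Ichimura and Thompson (1998), Gautier and Kitamura (2013), and Gaillac and Gautier (2021) do so with linear utilities, and Fox and Gandhi (2016) do so with nonlinear utilities and finitely many types.

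A third line leaves the error distribution unknown and uses a point at which tastes are irrelevant. Briesch, Chintagunta and Matzkin (2010), henceforth BCM, let a scalar taste enter unknown utility functions nonadditively, following Matzkin (2003). Their Assumption 4 provides a value of the covariates at which all consumers have the same systematic utilities. The error distribution is read off at that value and removed by deconvolution at the others. Chernozhukov, Fernández-Val and Newey (2019) and Allen and Rehbeck (2020) dispense with large support. Their results on moments of random coefficients also use such a point, since they differentiate demand where the regressors are zero.

A fourth line studies deconvolution with unknown noise. Kotlarski (1967), Schennach and Hu (2013), and Gassiat, Le Corff and Lehéricy (2022) recover signals that lie on curves, provided that the noise splits into independent components. In a choice model the noise is a vector of differences of errors, and its coordinates are dependent even in the logit model.

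We ask whether the BCM model remains identified when tastes matter at every observed menu and the dependence among the errors is unrestricted. The question arises whenever attributes stay away from zero, or the alternatives themselves appeal differently to different types. To our knowledge it has not been studied.

With two alternatives and a positive error density, the answer is no. With more alternatives, the scalar taste confines the systematic utilities at each menu to a curve, and two such curves can be enough. Our main result concerns true curves that are analytic and satisfy two conditions against repetition, the second of which requires at least four alternatives. Given a taste density with full support and conditions on characteristic functions, the model is identified unless the tangent directions of the curves lie on one plane curve of degree four. The exception cannot occur if the tangent vectors span four dimensions, which is possible with five alternatives. With four alternatives we exhibit a failure. For three or more alternatives, we prove identification for a generic taste density under only the first condition against repetition. The two menus may differ in a single attribute of a single alternative, and the rival structures need not be smooth.

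The argument starts from the cross relation used in blind channel identification by Xu, Liu, Tong and Kailath (1995). The quartic comes from Lie's (1882) theorem on surfaces of double translation, a classical result of web geometry (Blaschke and Bol 1938, Chern 1982). Gyotoku (2026) has applied web geometry to find the product laws whose independence is preserved by a given analytic map. Here no map is given, and the main task is to extract smooth curves from an equality between convolutions of possibly irregular measures. Our counterexample is derived from an independence property of generalized inverse Gaussian laws (Matsumoto and Yor 2001, Croydon and Sasada 2020).

Section 2 sets out the model. Section 3 contains the identification results, Section 4 treats estimation, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. THE MODEL

A consumer selects the best of $J=d+1$ alternatives. Alternative $j$ yields utility

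$$v_j(x,\omega)-r_j+\varepsilon_j .$$

Here $r_j$ is an observed special regressor (Lewbel 2000), such as price. The vector $x$, which we call the *menu*, collects the other observed attributes and the consumer's characteristics. The scalar $\omega$ and the errors $\varepsilon_j$ are unobserved. Each $v_j$ may depend only on the attributes of alternative $j$ and of the consumer, as in BCM, but we do not require this.

We measure utilities relative to alternative $J$, so that $v_J=0$ and $r_J=0$. Let $V=(v_1,\dots,v_d)$, $r=(r_1,\dots,r_d)$ and $\eta=(\varepsilon_1-\varepsilon_J,\dots,\varepsilon_d-\varepsilon_J)$. A *structure* is a triple $(V,F,G)$, where $F$ is the distribution of $\eta$ and $G$ is that of $\omega$. The true structure is $(V^*,F^*,G^*)$.

Let $\mu_x$ be the distribution of $V^*(x,\omega)$ under $G^*$, and let $\nu_x$ be the corresponding distribution for a structure $(V,F,G)$. Under Assumption 1 below, ties have probability zero and

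$$p(J\mid x,r)=(\mu_x*F^*)\{z: z\le r\}, \tag{1}$$

where $*$ denotes convolution. The data therefore reveal $\mu_x*F^*$. They reveal nothing more, because this distribution determines all the choice probabilities at $x$.

## 3. NONPARAMETRIC IDENTIFICATION

DEFINITION: *The true structure is identified in $W\times\Gamma_F\times\Gamma_G$ if it belongs to this set and no other member generates the same choice probabilities for almost every $(x,r)$.*

We fix two menus $x_0$ and $x_1$. For $i=0,1$ we write $a_i(\omega)=V^*(x_i,\omega)$, $A_i=a_i(\mathbb R)$ and $\mu_i=\mu_{x_i}$. Finite sets count as countable.

ASSUMPTION 1: *$(x,r)$, $\omega$ and $\eta$ are mutually independent. The support $X$ of $x$ is a subset of a Euclidean space and contains $x_0$ and $x_1$. Given $x$, $r$ has an everywhere positive density on $\mathbb R^d$.*

ASSUMPTION 2: *$W$ is the set of continuous $V:X\times\mathbb R\to\mathbb R^d$ such that every $v_j(x,\cdot)$ is monotone, every $v_1(x,\cdot)$ is strictly monotone in a known direction, and $v_1(x_0,\omega)=\omega$. $\Gamma_F$ is the set of all distributions on $\mathbb R^d$ whose marginals have smallest median zero. $\Gamma_G$ is the set of all distributions on $\mathbb R$. Moreover, $V^*\in W$ and $F^*\in\Gamma_F$.*

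ASSUMPTION 3: *The characteristic function of $F^*$ is nonzero on a dense set.*

ASSUMPTION 4: *$a_0$ and $a_1$ are real analytic. For $i,k\in\{0,1\}$ and $c\in\mathbb R^d$, the set $A_i\cap(A_k+c)$ is countable unless $i=k$ and $c=0$.*

ASSUMPTION 5: *$G^*$ has a density and support $\mathbb R$. The characteristic function of $\mu_0$ is nonzero on a dense set.*

ASSUMPTION 6: *For $i=0,1$ and every line $L\subset\mathbb R^d$, only countably many pairs $s\ne t$ satisfy $a_i(s)-a_i(t)\in L$.*

ASSUMPTION 7: *Let $E$ be the span of all the vectors $a_0'(\omega)$ and $a_1'(\omega)$. Either $\dim E\ge4$, or $\dim E=3$ and no nonzero homogeneous polynomial of degree four on $E$ vanishes at all of these vectors.*

For an example with four alternatives, let $X=\{1,2\}$ and

$$V^*(x,\omega)=(\omega,\;e^{\omega},\;xe^{3\omega}),$$

with normal $\omega$ and logit or probit errors. The two menus differ in one attribute of the third alternative, and tastes matter at both. The tangent vectors have the form $(1,p,q)$ with $q=3p^3$ or $q=6p^3$. A nonzero polynomial that vanishes on arcs of both cubics has degree at least six, so Assumption 7 holds. Assumptions 3–6 follow from the sufficient conditions given next.

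Assumptions 1 and 2 retain the independence, large support and monotonicity conditions of BCM. The restriction on $v_1(x_0,\cdot)$ fixes the units of $\omega$, and the restriction on medians fixes location. Assumptions 3–7 concern only the true structure. A rival may have nondifferentiable utilities and a discrete or singular taste distribution.

The conditions on characteristic functions in Assumptions 3 and 5 allow a factor to be cancelled from a convolution. They hold whenever each coordinate has at least one exponentially thin tail. In that case the characteristic function is, in each variable, the continuous boundary value of a function analytic in a strip, so it cannot vanish on an open set.

Assumption 4 says that no piece of either curve is a translate of another piece of either curve. It requires $J\ge3$, and it excludes utilities that are all linear in $\omega$ at one of the two menus. Assumption 6 says that neither curve repeats itself after one direction is projected out. It requires $J\ge4$. Lemma 5 gives two sufficient conditions for analytic curves:

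- Assumption 6 holds if, at each of the two menus, there are three utilities such that no nontrivial linear combination of their derivatives has more than two zeros.
- Assumption 4 then holds as well if $a_1-a_0$ is nonconstant and has only one nonzero coordinate.

Assumption 7 says that the tangent directions, regarded as points of projective space, do not all lie on a plane quartic.

THEOREM 1: *If Assumptions 1–7 are satisfied, then $(V^*,F^*,G^*)$ is identified in $W\times\Gamma_F\times\Gamma_G$.*

The conditions involve only two menus, but the conclusion covers the utility functions at every menu. To see where the quartic comes from, suppose that a rival satisfies $\nu_i*F=\mu_i*F^*$ at both menus. Eliminating the two error distributions gives

$$\mu_0*\nu_1=\mu_1*\nu_0. \tag{2}$$

We show that the rival's curves must then be made of analytic arcs $b_0$ and $b_1$ satisfying

$$b_0(\sigma)-b_1(\tau)=a_0(s)-a_1(t).$$

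Apart from a degenerate case that is treated separately, the two sides describe the same surface. Lie's theorem says that a surface can be generated by translating curves in two different ways only if their tangent directions lie on a quartic.

The next result shows that identification can fail in that case.

THEOREM 2: *For $J=4$ there is a structure that satisfies Assumptions 1–6 and is not identified. For $J=3$ there is a structure that satisfies Assumptions 1–5 and is not identified.*

Such failures require special taste distributions. Let $\mathcal D$ be the space of probability densities on $\mathbb R$, which is complete under the $L^1$ distance.

THEOREM 3: *Suppose that Assumptions 1–4 are satisfied, and hold $V^*$ and $F^*$ fixed. There is a countable intersection $\mathcal D_0$ of dense open subsets of $\mathcal D$ such that $(V^*,F^*,G^*)$ is identified in $W\times\Gamma_F\times\Gamma_G$ whenever $G^*$ has a density in $\mathcal D_0$.*

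Theorem 3 applies, for instance, to the three-alternative model $V^*(x,\omega)=(\omega,e^{x\omega})$ with $X=\{1,2\}$.

There is no counterpart for binary choice. Let $J=2$, let $F^*$ have a positive density, and let $P_x$ be the distribution function of $\mu_x*F^*$. Take $\eta=0$, $G=P_{x_0}$ and $v_1(x,\omega)=P_x^{-1}(G(\omega))$, with $1-G$ in place of $G$ where $v_1$ must decrease. This structure reproduces the data at every menu, whatever $G^*$ is.

## 4. NONPARAMETRIC ESTIMATION

BCM maximize a likelihood over a compact set of structures. The proofs of Theorems 1 and 3 also exclude rivals that arise as weak limits, and this allows us to avoid compactness.

Given $N$ independent observations from the model, let $y^n=1$ if consumer $n$ chooses alternative $J$, and let $y^n=0$ otherwise. Define

$$Q_N(V,F,G)=\frac1N\sum_{n=1}^N\big[y^n-(\nu_{x^n}*F)\{z:z\le r^n\}\big]^2 .$$

Let $(\hat V,\hat F,\hat G)$ be any member of $W\times\Gamma_F\times\Gamma_G$ at which $Q_N$ is within $1/N$ of its infimum.

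ASSUMPTION 8: *$X$ is finite, and each marginal of $F^*$ has a unique median.*

THEOREM 4: *Under Assumptions 1–8, with probability one, $\hat F\to F^*$ and $\hat G\to G^*$ weakly and $\hat V\to V^*$ pointwise. The same holds if Assumptions 5–7 are replaced by the condition that $G^*$ has a density in the set $\mathcal D_0$ constructed in the proof of Theorem 3.*

## 5. CONCLUSIONS

A menu at which all consumers have the same systematic utilities is not needed to separate a scalar taste from an additive error. The shapes of the utility curves at two menus can supply the same information, and their capacity to do so grows with the number of alternatives. The cost is a set of analyticity and nondegeneracy conditions on the true curves, together with conditions on joint characteristic functions, which BCM do not impose.

Two questions remain open. Assumption 7 is not necessary, as Theorem 3 shows, and we have not classified the structures on quartics for which identification fails. For three alternatives, we have shown that a generic density is identified, but we have no criterion that can be checked for a given density.

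## APPENDIX A: Theorem Proofs

Assumptions 1 and 2 are maintained throughout. *Length* means one-dimensional Hausdorff measure. An *arc* is the image of an open interval under an analytic embedding.

Call a distribution on $\mathbb R^d$ *monotone* if, after the signs of some coordinates are reversed, any two points of its support are ordered coordinatewise. Every $\nu_x$ is monotone. For given $V^*$ and $F^*$, call $G^*$ *rigid* if, whenever $\nu_0$ and $\nu_1$ are monotone and a distribution $F$ satisfies

$$\nu_i*F=\mu_i*F^*\qquad(i=0,1), \tag{A.1}$$

$F$ is a translate of $F^*$.

Equation (A.1) gives $\mu_0*\nu_1*F^*=\nu_0*\nu_1*F=\mu_1*\nu_0*F^*$. Under Assumption 3, it therefore implies (2).

LEMMA 1:

*(a) The support of a monotone distribution has $\sigma$-finite length.*

*(b) Weak limits of monotone distributions are monotone.*

*(c) Suppose that Assumption 4 holds and $G^*$ has support $\mathbb R$. If $\kappa$ is a discrete distribution and $\mu_0*\kappa$ is monotone, then $\kappa$ is a point mass.*

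*(d) If $F_n\in\Gamma_F$ and the sequence $\nu_n*F_n$ is tight, then so are $\nu_n$ and $F_n$.*

PROOF: (a) After the sign changes, let $h(z)=\sum_j z_j$. On the support, $|z-z'|\le|h(z)-h(z')|$. Hence the support is a Lipschitz image of a subset of $\mathbb R$.

(b) Pass to a subsequence with a fixed pattern of signs. Monotonicity then says that $\nu\otimes\nu$ gives mass one to the closed set of ordered pairs, and this property passes to weak limits.

(c) In the support of a monotone distribution, only countably many values of $z_1$ occur at more than one point. Indeed, such values correspond to disjoint nondegenerate intervals of values of $h$. If $c$ and $c'$ are atoms of $\kappa$, the support of $\mu_0*\kappa$ contains $A_0+c$ and $A_0+c'$. These are graphs of continuous functions of $z_1\in\mathbb R$. The functions agree off a countable set, and hence everywhere. Assumption 4 gives $c=c'$.

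(d) If $U$ and $U'$ are independent real variables and $U'$ has median zero, then $\Pr(|U|>M)\le2\Pr(|U+U'|>M)$. Applying this to each coordinate shows that $\nu_n$ is tight. Tightness of $F_n$ follows from $U'=(U+U')-U$. ∎

LEMMA 2: *Let $G^*$ have a density and support $\mathbb R$.*

*(a) Let $b:\mathbb R\to\mathbb R^d$ have monotone coordinates, with $b_1$ monotone in the same direction as $v_1^*(x,\cdot)$. If $b(\omega)$ has distribution $\mu_x$ under $G^*$, then $b=V^*(x,\cdot)$.*

*(b) If Assumption 3 holds and $G^*$ is rigid, then the true structure is identified.*

PROOF: (a) At any level, the upper level sets of $b_1$ and $v_1^*(x,\cdot)$ are nested and have equal probability. Hence the two functions agree almost surely. Also, $b(\omega)$ lies almost surely on the curve $V^*(x,\mathbb R)$, whose points are determined by their first coordinates. Thus $b=V^*(x,\cdot)$ on a dense set. Monotonicity of $b$ and continuity of $V^*$ give equality everywhere.

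(b) Let $(V,F,G)$ generate the true choice probabilities. By (1), $\nu_x*F=\mu_x*F^*$ for almost every $x$. Both sides are weakly continuous in $x$, so the equality holds on $X$. Rigidity and the restriction on medians give $F=F^*$. Assumption 3 then gives $\nu_x=\mu_x$ for all $x$. The first coordinate at $x_0$ yields $G=G^*$, and (a) yields $V=V^*$. ∎

The next lemma is classical. We include a proof, along the lines of Blaschke and Bol (1938) and Griffiths (1976), to cover exactly the form that we use.

LEMMA 3 (Lie): *Let $u_1,\dots,u_4$ be analytic functions on a disc in $\mathbb R^2$ with pairwise independent differentials. Let $c_1,\dots,c_4$ be analytic curves in $\mathbb R^d$ with $\sum_i c_i(u_i)=0$. If neither $c_1$ nor $c_2$ lies in a plane, then the derivatives of the four curves span a three-dimensional space, and a nonzero homogeneous quartic on that space vanishes at all of them.*

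PROOF: Consider the linear space of analytic scalar solutions of $\sum_i f_i(u_i)=0$ in which each $f_i(u_i)$ vanishes at the center of the disc. If all derivatives of the $f_i$ of order below $k$ vanish there, then $\sum_i f_i^{(k)}(du_i)^k=0$ there. The $k$th powers of four pairwise independent linear forms in two variables span a space of dimension $\min(4,k+1)$. This leaves at most two free parameters at $k=1$, one at $k=2$, and none afterwards. So the solution space has dimension at most three.

The linear functionals on the span of the $c_i'$ embed in this solution space. Since $c_1$ is not planar, that span has dimension three. We may take it to be $\mathbb R^3$.

By the identity $\sum_i c_i'\,du_i=0$, any two of the vectors $c_i'(u_i)$ span the other two. Hence, at a generic point, any two of them form a basis of the tangent plane to the surface $c_1(u_1)+c_2(u_2)$. The second fundamental form of this surface is diagonal, with entries proportional to $\det(c_1',c_2',c_1'')$ and $\det(c_1',c_2',c_2'')$. Neither entry vanishes identically, because neither curve is planar. Near a generic point, the direction of the tangent plane therefore serves as a system of local coordinates.

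Choose linear coordinates in which the tangent plane is $z_3=\alpha z_2+\beta z_1$ and

$$c_i'=\rho_i\,(1,p_i,q_i),\qquad\rho_i\neq0,$$

where $\rho_i,p_i,q_i$ are functions of $u_i$. The $p_i$ are distinct, and $q_i=\alpha p_i+\beta$. Differentiating this last equation gives $(q_i'-\alpha p_i')\,du_i=p_i\,d\alpha+d\beta$. Hence $\rho_i\,du_i=w_i(p_i\,d\alpha+d\beta)$ for some $w_i\ne0$.

Put $h_m=\sum_i w_ip_i^m$. The form

$$\sum_i p_i^m\rho_i\,du_i=h_{m+1}\,d\alpha+h_m\,d\beta$$

is closed for every $m$, and it is zero for $m=0,1$. Thus $h_0=h_1=h_2=0$ and $\partial_\beta h_{m+1}=\partial_\alpha h_m$. By induction, $h_{3+k}$ is a polynomial in $\beta$ of degree at most $k$. Moreover $h_3\neq0$, because the Vandermonde matrix of the $p_i$ is invertible.

Write $\prod_i(p-p_i)=\sum_{k=0}^4\lambda_kp^{4-k}$, with $\lambda_0=1$. Evaluating at $p_i$, multiplying by $w_ip_i^m$ and summing gives

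$$\lambda_{m+1}h_3=-\sum_{k\le m}\lambda_kh_{m+4-k}\qquad(m=0,\dots,3).$$

So $\lambda_k(\alpha,\beta)$ is a polynomial in $\beta$ of degree at most $k$. Fix $\alpha=\alpha_0$. Then

$$\sum_{k=0}^4\lambda_k(\alpha_0,\,q-\alpha_0p)\,p^{4-k}$$

is a nonzero polynomial in $(p,q)$ of degree at most four. It vanishes at $(p_i,q_i)$ as $\beta$ varies. Since $\partial u_i/\partial\beta\neq0$, it vanishes for an interval of values of each $u_i$. Homogenizing and using analyticity completes the proof. ∎

The following lemma is the main step.

LEMMA 4: *Suppose that Assumptions 4, 6 and 7 hold and that $G^*$ has a density. Let $\nu_0$ and $\nu_1$ be distributions carried by Borel sets $B_0$ and $B_1$ of $\sigma$-finite length. If (2) holds, then there is a discrete distribution $\kappa$ such that $\nu_i=\mu_i*\kappa$ for $i=0,1$.*

PROOF: By (2), we can construct random variables $S,T,Y_0,Y_1$ such that $(S,Y_1)$ has law $G^*\otimes\nu_1$, $(T,Y_0)$ has law $G^*\otimes\nu_0$, and

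$$Z:=a_0(S)+Y_1=a_1(T)+Y_0 .$$

To do so, draw $Z$ and then draw each pair from its conditional law given $Z$. Put

$$D(s,t)=a_0(s)-a_1(t),\qquad C=Y_0-a_0(S)=Y_1-a_1(T),$$

so that $Y_0-Y_1=D(S,T)$. We will show that $C$ is discrete and is independent of $S$ and of $T$ separately.

Neither $A_i$ lies in a plane. Otherwise the differences $a_i(s)-a_i(t)$ would lie in a line or cover an open subset of a plane, contrary to Assumption 6. By analyticity, $a_i'(t)$ belongs to any given two-dimensional subspace for only countably many $t$.

*Step 1: A decomposition of $D$.* Near a point where $a_0'(s)$ and $a_1'(t)$ are independent, $D$ is an embedding. The remaining points lie in the zero set of a nonzero analytic function. That set is covered by countably many arcs, since at each of its points some partial derivative of the function (possibly of order zero) vanishes and has a nonzero gradient.

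By Assumption 4 and the injectivity of the $a_i$, every level set of $D$ is countable. So $D$ is nonconstant on each of these arcs, and its restriction to the arc is locally an embedding outside a countable set.

It follows that, apart from a countable set, $\mathbb R^2$ is covered by countably many arcs and open discs $U_n$, each of which is embedded by $D$ onto an analytic submanifold $M_n$. Since $S$ has no atoms, $(S,T)\in\bigcup_nU_n$ almost surely.

*Step 2: Each $\nu_i$ is absolutely continuous with respect to length, and the law of $(Y_0,Y_1)$ is absolutely continuous with respect to $\nu_0\otimes\nu_1$.*

For $\nu_1$-almost every $y$, conditionally on $Y_1=y$, the variable $S$ has law $G^*$ and $Y_0=y+D(S,T)\in B_0$. Fix such a $y$ and a Borel set $B$ of zero length. The inverse of $D:U_n\to M_n$ is locally Lipschitz. Therefore $\{(s,t)\in U_n:y+D(s,t)\in B\}$ has zero length, and its projection on the $s$ axis is Lebesgue null. Hence $\Pr(Y_0\in B\mid Y_1=y)=0$.

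Length on $B_0$ is $\sigma$-finite, so $(Y_0,Y_1)$ has a density with respect to the product of that measure and $\nu_1$. Dividing by the marginal density of $Y_0$ gives a density with respect to $\nu_0\otimes\nu_1$. The statement about $\nu_1$ follows by symmetry.

*Step 3: Each $\nu_i$ is carried by countably many arcs.*

Let $R$ be a countable union of arcs with maximal $\nu_0$-measure. Then every arc is contained in $R$ up to a $\nu_0$-null set.

For $y,y'\in\mathbb R^d$, let $\Xi(y,y')$ consist of

- the points of $y+M_n$ and $y'+M_n$ with $\dim M_n=1$, and
- the points at which two surfaces $y+M_n$ and $y'+M_m$ meet with different tangent planes.

Near a point of the second kind, some analytic function that vanishes on the second surface has a nonzero differential on the first. The intersection is therefore locally contained in an arc. Hence $\Xi(y,y')$ is covered by countably many arcs, and $\nu_0(\Xi(y,y')\setminus R)=0$. The condition $z\in\Xi(y,y')$ defines a Borel set of triples $(z,y,y')$.

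Let $(S',T',Y_1')$ be a conditionally independent copy of $(S,T,Y_1)$ given $Y_0$. Then $T'$ has law $G^*$ and is independent of $(Y_0,S,T)$. Consequently, almost surely,

$$a_1'(T')\notin\operatorname{span}\{a_0'(S),a_1'(T)\}.$$

Since $Y_0=Y_1+D(S,T)=Y_1'+D(S',T')$, it follows that $Y_0\in\Xi(Y_1,Y_1')$ almost surely.

By Step 2, the law of $(Y_0,Y_1,Y_1')$ is absolutely continuous with respect to $\nu_0\otimes\nu_1\otimes\nu_1$. Fubini's theorem now gives $Y_0\in R$ almost surely. The argument for $\nu_1$ is symmetric.

*Step 4: There are a countable set $\mathcal C$ and a countable family $\mathcal L$ of lines such that, almost surely, either $C\in\mathcal C$, or $Y_0$ and $Y_1$ lie on parallel lines of $\mathcal L$.*

Fix an index $n$ and two of the arcs from Step 3, parametrized as $b_0(\sigma)$ and $b_1(\tau)$. Consider the event that $(S,T)\in U_n$ and that $Y_0$ and $Y_1$ lie on these arcs. Countably many such events exhaust the probability.

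On this event, the parameters $(\sigma,\tau)$ of $(Y_0,Y_1)$ have an absolutely continuous law by Step 2. They belong to

$$\Omega=\{(\sigma,\tau):b_0(\sigma)-b_1(\tau)\in M_n\}.$$

In a small open rectangle around any of its points, $\Omega$ is the zero set of an analytic map. It is therefore either null in the rectangle or equal to it. So it suffices to treat countably many rectangles contained in $\Omega$, each of which receives positive probability on the event.

On such a rectangle there are analytic functions $s(\sigma,\tau)$ and $t(\sigma,\tau)$, which give the values of $S$ and $T$, such that

$$b_0(\sigma)-b_1(\tau)=a_0(s)-a_1(t). \tag{A.2}$$

We have $s_\sigma\not\equiv0$. Otherwise $S$ would equal a function of $Y_1$ with positive probability, although $S$ is atomless and independent of $Y_1$. Likewise $t_\tau\not\equiv0$.

If $b_0'(\sigma)$ and $b_1'(\tau)$ are dependent throughout the rectangle, the two arcs are parallel segments. We put their lines in $\mathcal L$.

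Otherwise, (A.2) shows that $ds$ and $dt$ are independent at a generic point. If neither $s_\tau$ nor $t_\sigma$ vanished identically, then $ds,dt,d\sigma,d\tau$ would be pairwise independent on some disc. Lemma 3, applied to (A.2) and extended along the curves by analyticity, would contradict Assumption 7.

By symmetry, we may thus suppose that $s_\tau\equiv0$. Differentiating (A.2) in $\tau$ gives $b_1'(\tau)=a_1'(t)\,t_\tau$. Since $b_1'(\tau)\ne0$, this allows only countably many values of $t$ for each $\tau$. By continuity, $t$ does not depend on $\sigma$. Then

$$b_0(\sigma)-a_0(s(\sigma))=b_1(\tau)-a_1(t(\tau)),$$

so both sides are constant. This constant is the value of $C$, and we put it in $\mathcal C$.

*Step 5: The lines have probability zero.*

Let $\theta$ be a unit vector, and let $\Lambda$ be the union of the lines of $\mathcal L$ with direction $\theta$. The set $\Lambda$ meets $\mathcal C+A_0$, $\mathcal C+A_1$ and the other lines of $\mathcal L$ in countable sets, and the $\nu_i$ have no atoms. By Step 4, the events $\{Y_0\in\Lambda\}$ and $\{Y_1\in\Lambda\}$ coincide almost surely.

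Suppose that this event has positive probability, and condition on it. Because it is determined by either $Y_i$ alone, $S$ and $T$ retain the law $G^*$ and remain independent of $Y_1$ and $Y_0$, respectively.

Let $\pi$ be the orthogonal projection with kernel $\mathbb R\theta$. Both $\pi Y_i$ take values in the countable set $\pi\Lambda$. By Assumption 6, after countably many values of $s$ are removed, the map $(s,k)\mapsto\pi a_0(s)+k$ is injective on $\mathbb R\times\pi\Lambda$. Conditioning on $\pi Z$ is therefore the same as conditioning on $(S,\pi Y_1)$. By symmetry, it is also the same as conditioning on $(T,\pi Y_0)$.

Let $m_i(k)$ be the smallest median of $\theta\cdot Y_i$ given $\pi Y_i=k$. Computing the smallest median of $\theta\cdot Z$ given $\pi Z$ in the two ways gives, almost surely,

$$\theta\cdot a_0(S)+m_1(\pi Y_1)=\theta\cdot a_1(T)+m_0(\pi Y_0).$$

We also have $\pi D(S,T)=\pi Y_0-\pi Y_1$. Together these equations show that $D(S,T)$ is discrete. The level sets of $D$ are countable, so $S$ is discrete, which is a contradiction. Since $\mathcal L$ contains only countably many directions, $C\in\mathcal C$ almost surely.

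*Step 6: Independence.*

The sets $c+A_1$, $c\in\mathcal C$, are pairwise disjoint up to $\nu_1$-null sets, by Assumption 4. Since $Y_1\in C+A_1$, the variable $C$ is almost surely a function of $Y_1$. Hence it is independent of $S$. Let $\kappa$ be its law. Then $Y_0=a_0(S)+C$ gives $\nu_0=\mu_0*\kappa$. Symmetrically, $\nu_1=\mu_1*\kappa$. ∎

PROOF OF THEOREM 1:

Let monotone $\nu_0,\nu_1$ and a distribution $F$ satisfy (A.1). Then (2) holds. By Lemmas 1(a) and 4, $\nu_0=\mu_0*\kappa$ with $\kappa$ discrete. By Lemma 1(c), $\kappa$ is a point mass $\delta_c$. Assumption 5 allows us to cancel $\mu_0$ in (A.1), which gives $\delta_c*F=F^*$. Thus $G^*$ is rigid, and Lemma 2(b) applies. ∎

LEMMA 5: *Let $a_0$ and $a_1$ be analytic.*

*(a) Suppose that each $a_i$ has three coordinates such that no nontrivial linear combination of their derivatives has more than two zeros. Then Assumption 6 holds.*

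*(b) Suppose that Assumption 6 holds and that $a_1-a_0$ is nonconstant with only one nonzero coordinate. Then Assumption 4 holds.*

PROOF: (a) Let $a:\mathbb R\to\mathbb R^3$ consist of the three coordinates. It suffices to rule out uncountably many pairs $s\neq t$ with $a(s)-a(t)$ in a line $L\subset\mathbb R^3$.

If there were that many, infinitely many would lie in a product of two disjoint intervals. By Rolle's theorem, $a$ meets any plane at no more than three parameter values. So each $s$ is paired with finitely many $t$, and conversely. We can therefore select three of these pairs, $(s_k,t_k)$, with both $s_k$ and $t_k$ strictly monotone in $k$.

The linear functionals that are constant on $L$ form a two-dimensional space. Choose a nonzero one, $\ell$, such that $f=\ell\circ a$ satisfies $f(s_1)=f(s_3)$. Then

$$f(t_1)=f(t_3),\qquad f(s_2)-f(s_1)=f(t_2)-f(t_1).$$

The derivative $f'$ changes sign once between $s_1$ and $s_3$ and once between $t_1$ and $t_3$, and it has no other zeros. One of these zeros is a strict local maximum of $f$ and the other is a strict local minimum. The two differences in the display thus have strictly opposite signs, which is a contradiction.

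(b) The case $i=k$ follows directly from Assumption 6. If $a_0(s)=a_1(t)+c$, then $a_0(s)-a_0(t)$ lies on a fixed line, so there are only countably many solutions with $s\neq t$. There are only countably many with $s=t$, because $a_1-a_0$ is analytic and nonconstant. ∎

PROOF OF THEOREM 2:

Let $X=\{x_0,x_1\}$ with $x_0=1$ and $x_1=-1$. For $\rho>0$, let

$$V_\rho(x,\omega)=(x\omega,\;\rho e^{\omega},\;\rho e^{-\omega}),$$

and let $G_\rho$ have density $k_\rho\exp(-\rho e^\omega-\rho e^{-\omega})$. Let $\mu_i^\rho$ be the law of $V_\rho(x_i,\omega)$. For $p=1-\zeta_2>0$ and $q=1-\zeta_3>0$, its moment generating function is

$$L_i^\rho(\zeta)=k_\rho\int\exp\big(\zeta_1x_i\omega-\rho pe^\omega-\rho qe^{-\omega}\big)\,d\omega .$$

The substitution $\omega\mapsto\log(q/p)-\omega$ gives $L_0^\rho=(q/p)^{\zeta_1}L_1^\rho$. The ratio $L_0^\rho/L_1^\rho$ does not depend on $\rho$. Hence, for any $\rho\ne\rho'$,

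$$\mu_0^\rho*\mu_1^{\rho'}=\mu_1^\rho*\mu_0^{\rho'}.$$

Let $H$ be the standard normal distribution on $\mathbb R^3$. The structures

$$(V_\rho,\;H*\mu_0^{\rho'},\;G_\rho)\qquad\text{and}\qquad(V_{\rho'},\;H*\mu_0^{\rho},\;G_{\rho'})$$

give the same distribution of $V(x,\omega)+\eta$ at both menus. They therefore give the same choice probabilities.

To meet the restriction on medians, replace $(V,\eta,\omega)$ in each structure by $(V(x,\cdot-c_1)+c,\ \eta-c,\ \omega+c_1)$, where $c$ is the vector of medians of its error. The two structures remain distinct, because $G_\rho$ and $G_{\rho'}$ are different symmetric distributions centered at zero and so are not translates.

Assumptions 3 and 5 hold because the taste density is positive and the moment generating functions are finite near zero. Assumptions 4 and 6 follow from Lemma 5, since a nontrivial combination of $1$, $e^\omega$ and $e^{-\omega}$ has at most two zeros. The tangent vectors satisfy $z_2z_3+\rho^2z_1^2=0$, so only Assumption 7 fails.

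For $J=3$, delete the third coordinate. Up to translation, the curves become the graphs of $\rho e^{u}$ and $\rho e^{-u}$, which satisfy Assumption 4. The rest of the argument is unchanged. ∎

PROOF OF THEOREM 3:

We first show that an arbitrarily small mass point produces rigidity. We then approximate the mass point by densities.

*Step 1: A mass point.* Let $g$ be a positive density with $\int e^{|a_0|+|a_1|}g<\infty$, and let $0<\epsilon<1$. We claim that $\epsilon\delta_0+(1-\epsilon)g(\omega)\,d\omega$ is rigid.

Suppose that (A.1), and hence (2), holds for this taste distribution with monotone $\nu_0$ and $\nu_1$. Translate $a_i$, $\mu_i$ and $\nu_i$ by $-a_i(0)$. This preserves (A.1), (2) and Assumption 4. Now $\mu_i=\epsilon\delta_0+m_i$, where $m_i$ is absolutely continuous with respect to length on $A_i$. Write $\nu_i=\alpha_i+\beta_i$, with $\alpha_i$ discrete and $\beta_i$ atomless. Then

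$$\mu_0*\nu_1=\epsilon\alpha_1+(\epsilon\beta_1+m_0*\alpha_1)+m_0*\beta_1 .$$

The first term is discrete. The second is atomless and is carried by a set of $\sigma$-finite length. The third vanishes on every Borel set $B$ of $\sigma$-finite length. Indeed, the sets $B\cap(A_0+y)$ are pairwise disjoint up to countable sets, so only countably many of them have positive length. Hence $m_0(B-y)=0$ for $\beta_1$-almost every $y$.

A decomposition into three terms of these kinds is unique. Comparing it with the decomposition of $\mu_1*\nu_0$ gives

$$\alpha_0=\alpha_1=:\alpha,\qquad \epsilon\beta_0-m_0*\alpha=\epsilon\beta_1-m_1*\alpha=:\gamma,\qquad m_0*\beta_1=m_1*\beta_0 .$$

Substituting the second equation in the third yields $(m_0-m_1)*\gamma=0$.

By Assumption 4, $m_0\neq m_1$. By the moment condition, the Fourier transform of $m_0-m_1$ is real analytic, so it is nonzero on a dense set. Therefore $\gamma=0$, and $\nu_i=\mu_i*\kappa$ with $\kappa=\alpha/\epsilon$. By Lemma 1(c), $\kappa$ is a point mass. The characteristic function of $\mu_0$ is also analytic, so we can cancel $\mu_0$ in (A.1). This proves the claim.

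*Step 2: Category.* Let $\Delta(F)$ be the Prokhorov distance from $F$ to the set of translates of $F^*$. It is continuous and translation invariant, and it vanishes only at translates of $F^*$. Let $K_n$ be the set of taste distributions for which (A.1) has a solution with monotone $\nu_0,\nu_1$ and $\Delta(F)\ge1/n$. A distribution is rigid if and only if it belongs to no $K_n$.

Each $K_n$ is weakly closed. To see this, take a weakly convergent sequence in $K_n$, and translate the corresponding solutions so that their error distributions are in $\Gamma_F$. The right sides of (A.1) converge because the $a_i$ are continuous. By Lemma 1(d) and (b), a subsequence of the solutions converges to a solution for the limit, with monotone $\nu_i$ and $\Delta(F)\ge1/n$.

In particular, $K_n\cap\mathcal D$ is closed in $\mathcal D$. It also has empty interior. Any density is within $\epsilon$ of some $g$ of the kind used in Step 1, and $\epsilon\delta_0+(1-\epsilon)g\,d\omega$ is outside $K_n$. Because $K_n$ is weakly closed, the distribution remains outside $K_n$ when $\delta_0$ is replaced by the uniform distribution on a short enough interval around zero. The resulting density is within $3\epsilon$ of the original one.

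For each interval with rational endpoints, the densities that give it mass zero also form a closed set with empty interior. Let $\mathcal D_0$ be the complement in $\mathcal D$ of all these sets and of all the $K_n$. Its members are rigid and have support $\mathbb R$, so Lemma 2(b) applies. ∎

PROOF OF THEOREM 4:

In both cases, the preceding proofs show that $G^*$ is rigid, and it has a density and support $\mathbb R$.

If $P$ is a distribution function on $\mathbb R^d$, then so is $P^2$. Both are mixtures of the indicators $r\mapsto1\{u\le r\}$. Expand the square in $Q_N$ and apply the multivariate Glivenko–Cantelli theorem for each of the finitely many values of $(x,y)$. It follows that, with probability one, $Q_N$ converges to its expectation uniformly over all structures. We work on this event.

The expectation of $Q_N$ exceeds its value at the true structure by the mean squared difference between the fitted and true probabilities in (1). At the estimator, this difference must tend to zero. Since $r$ has a positive conditional density, $\hat\nu_x*\hat F\to\mu_x*F^*$ weakly for every $x$.

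By Lemma 1(d), the sequences $\hat F$ and $\hat\nu_x$ are tight. By Lemma 1(b) and rigidity, every limit point of $\hat F$ is a translate of $F^*$. Zero is a median of each of its marginals, so it equals $F^*$ by Assumption 8. Assumption 3 then gives $\hat\nu_x\to\mu_x$. Taking the first coordinate at $x_0$ gives $\hat G\to G^*$.

Finally, fix $x$. By Helly's theorem, every subsequence of $\hat V(x,\cdot)$ has a further subsequence that converges pointwise to a function $b$ with monotone, possibly infinite, coordinates. Infinite values are excluded by the tightness of $\hat\nu_x$ and the full support of $G^*$.

By monotonicity, $\hat V(x,\omega_N)\to b(\omega)$ whenever $\omega_N\to\omega$ and $b$ is continuous at $\omega$. The discontinuities of $b$ are countable, and hence $G^*$-null. The extended continuous mapping theorem shows that $b(\omega)$ has distribution $\mu_x$ under $G^*$. By Lemma 2(a), $b=V^*(x,\cdot)$. ∎
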